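# Discarding delocalized principal components makes infomax lose the most Gaussian sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study blind source separation by infomax after removal of the $k$ smallest principal components of a mixture of $N$ independent sources. The source laws belong to a fixed finite set of non-Gaussian laws with finite Fisher information and fourth moment. The removed components are delocalized: together they carry at most a fraction $\mu$ of the variance of each source. We determine the global optimum of the exact (infinite sample) criterion as $\mu\to0$, uniformly in $N$ and $k$. Up to $o(k)$ exceptions, hence none if $k$ is bounded, the $k$ sources closest to Gaussian disappear from every output and all the others are recovered, whatever their strengths. We also compute the least redundancy to within $o(k)$. For a common Fisher information $J_0$, it is the negentropy of the lost sources plus $k(J_0-1)/2$. In a large Gaussian random mixture, a single dominant source that is closer to Gaussian than the weak ones is thus recovered from one principal component, and from all $N$, but is lost when $N-1$ are kept.

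## 1 Introduction

Blind Source Separation (BSS) aims at recovering independent sources from a linear mixture of them [2, 6]. For an invertible mixture of non-Gaussian sources, this is achieved by maximizing the information transmitted by a nonlinear network, which amounts to minimizing the redundancy of its outputs [11]. In applications the data are usually first reduced by Principal Component Analysis (PCA). The reduced data contain more sources than channels, so the usual guarantees no longer apply.

Nadal, Korutcheva and Aires [10] analyzed this procedure for $m$ strong sources and $N-m$ weak sources of strength $\epsilon$. They found, by perturbation theory, that infomax applied to the $m$ largest principal components extracts the strong sources, and that the weak ones create redundancy only at order $\epsilon^4$. In practice $m$ is unknown, and one is tempted to keep more components for safety. The strong sources then lie even closer to the retained subspace, so one may hope that the same conclusions hold for every cut beyond $m$.

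Here we show that neither conclusion extends in this way, and we find what replaces them when only a small proportion of the components is removed. We assume that the $k$ removed components carry a small fraction of each source. We also assume that the source laws come from a fixed finite set, and are non-Gaussian with finite Fisher information and fourth moment. Then, up to $o(k)$ exceptions, the global optimum of infomax gives up the $k$ sources of smallest negentropy. It does so even if they are the strongest, and even if they lie exactly in the retained subspace. Each removed component also costs an amount of redundancy that we compute, and that does not vanish with $\epsilon$.

It is well known that PCA may throw away sources of low variance (see e.g. [14]). That effect is absent here, since every source remains almost exactly a linear function of the retained data. Artoni, Delorme and Makeig [1] observed that removing as little as 1% of the variance degrades the decomposition of EEG recordings. On the theoretical side, Cruces-Alvarez, Cichocki and Amari [7] showed that entropy minimization extracts the least Gaussian sources when the output subspace can be chosen freely. In our problem the subspace is imposed, and it need not contain any of the sources that get extracted. Finally, following Cardoso [4], one often expects the optimum to keep independent blocks of the data apart, and sufficient conditions are given in [15]. These do not cover our setting. To our knowledge, neither the selection rule nor the value of the redundancy has been obtained before.

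Section 2 gives the model and the two main results. Section 3 collects the entropy estimates, and in section 4 we carry out the optimization by matching a construction with a lower bound. Section 5 returns to strong and weak sources, and gives an explicit example and a remedy.

## 2 The Model

### 2.1 Sources and principal components

The signal is $S=Ms$, where $M$ is an invertible $N\times N$ matrix and $s_1,\dots,s_N$ are independent. Their laws belong to a fixed finite set $\mathcal F$ of *admissible* laws. A law is admissible if it is non-Gaussian, has mean $0$, variance $1$ and a finite fourth moment, and has a density $\rho$ with finite Fisher information $4\int((\sqrt\rho)')^2$. The Laplace and logistic laws are examples. Positive constants $c,C$ depend only on $\mathcal F$.

We write $H$ for differential entropy, and $H_0=\frac12\ln 2\pi e$. Source $\alpha$ has entropy $H_\alpha$, negentropy $D_\alpha=H_0-H_\alpha>0$ and Fisher information $J_\alpha>1$. "Closer to Gaussian" will always mean of smaller negentropy.

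Let $o_1,\dots,o_N$ be orthonormal eigenvectors of $M^TM$, in decreasing order of eigenvalue. The $j$-th principal component of $S$ is a multiple of $o_j\cdot s$. If $n=N-k$ components are kept, the available linear outputs are therefore the variables $w\cdot s$ with $w$ in $V=\mathrm{span}(o_1,\dots,o_n)$. Let $P$ be the orthogonal projection on $V$, let $Q=1-P$, and put
$$\mu=\max_\alpha Q_{\alpha\alpha}. \tag{1}$$
The number $Q_{\alpha\alpha}=|Qe_\alpha|^2$ is the mean square error of the best linear reconstruction of $s_\alpha$ from the retained components. These errors add up to $k$, so $k\le\mu N$. Until section 5, $Q$ may be any orthogonal projection of rank $k\ge1$.

### 2.2 The infomax criterion

A *network* is a matrix $W$ whose rows $w_1,\dots,w_n$ form a basis of $V$. With optimal transfer functions and vanishing output noise, the transmitted information is a constant minus the redundancy [10, 11]
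$$R(W)=\sum_iH(w_i\cdot s)-H(Ws).$$
An *infomax solution* is a global minimizer of $R$, and $R_{\min}$ is the minimum. Let $H_V$ be the entropy of $Ps$ in orthonormal coordinates of $V$, and let $\mathrm{vol}\,W=\det(WW^T)^{1/2}$. Then
$$R(W)=F(W)-H_V,\qquad F(W)=\sum_iH(w_i\cdot s)-\ln\mathrm{vol}\,W. \tag{2}$$
Rescaling a row leaves $F$ unchanged.

The squared correlation of output $i$ with source $\alpha$ is $w_{i\alpha}^2/|w_i|^2$. We call the source *$\delta$-recovered* if this is at least $1-\delta$ for some $i$, and *$\delta$-lost* if it is at most $\delta$ for all $i$.

### 2.3 Main results

**Theorem 1.** *For every $\delta\in(0,\frac12)$ there is $\mu_0>0$, depending only on $\delta$ and $\mathcal F$, with the following property. Suppose that $\mu\le\mu_0$ and $R(W)\le R_{\min}+\mu_0k$. Then there is a set $\mathcal G$ of $k$ sources of smallest negentropy, with ties broken in a way that may depend on $W$, such that*

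1. *all but at most $\delta k$ of the sources outside $\mathcal G$ are $\delta$-recovered;*
2. *all but at most $\delta k$ of the sources in $\mathcal G$ are $\delta$-lost.*

*In particular, there are no exceptions if $k<1/\delta$.*

To state the value of the redundancy, let $J=\mathrm{diag}(J_\alpha)$ and $\beta=J^{1/2}-J^{-1/2}$. For $y\ge0$ define
$$f(y)=\min_{x>0}\Big[\tfrac12(x-\sqrt y)^2-\ln x\Big]. \tag{3}$$
The minimum is reached at $p(y)=\frac12(\sqrt y+\sqrt{y+4})$, which solves $p-1/p=\sqrt y$. Hence $f(0)=\frac12$, $p(\beta_\alpha^2)=\sqrt{J_\alpha}$ and $f(\beta_\alpha^2)=\frac1{2J_\alpha}-\frac12\ln J_\alpha$. For a set $A$ of sources put
$$\Phi_A=\mathrm{tr}\,f\big((\beta P\beta)_{AA}\big)+\sum_{\alpha\in A}\Big[\tfrac12\beta_\alpha^2Q_{\alpha\alpha}-f(\beta_\alpha^2)\Big], \tag{4}$$
where the subscript $AA$ denotes a principal submatrix. We write $\Phi$ when $A$ contains all the sources.

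Below, $o(k)$ means $k$ times a quantity that tends to $0$ with $\mu$, uniformly in $N$, $k$, $Q$ and the assignment of laws in $\mathcal F$ to the sources.

**Theorem 2.** *Let $\mathcal G$ be a set of $k$ sources of smallest negentropy. Then*
$$R_{\min}=\sum_{\alpha\in\mathcal G}D_\alpha+\Psi(Q)+o(k),\qquad \Psi(Q)=\Phi-\tfrac12\ln\det(P+QJQ).$$
*One always has $\Psi(Q)\ge0$. If all sources with $Q_{\alpha\alpha}\neq0$ have the same Fisher information $J_0$, then $\Psi(Q)=k(J_0-1)/2$.*

## 3 Entropies of the outputs and of the data

We use three classical facts (see [9], and [5] for the case of equality).

- For independent real $X,Y$ with finite variances and entropies, $e^{2H(X+Y)}\ge e^{2H(X)}+e^{2H(Y)}$. This entropy power inequality is strict unless both are Gaussian.
- If $|w|=1$, the Fisher information of $w\cdot s$ is at most $\sum_\alpha w_\alpha^2J_\alpha$.
- A random vector $X\in\mathbb R^d$ with Fisher information matrix $\mathbf J$ satisfies Stam's inequality
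$$H(X)\ge dH_0-\tfrac12\ln\det\mathbf J. \tag{5}$$

For unit $w$, the law of $w\cdot s$ thus lies in the class $\mathcal C$ of laws with mean $0$ and variance $1$ whose fourth moment and Fisher information are at most $C$. The square roots of these densities are bounded in the Sobolev space $H^1(\mathbb R)$, so the densities are uniformly bounded and equicontinuous. Moreover $|\rho\ln\rho|\le C\sqrt\rho$, and the moment bound makes the tails of $\int\sqrt\rho$ uniformly small.

It follows that $\mathcal C$ is weakly compact and that $H$ is continuous on it. In particular infomax solutions exist, since with unit rows $F$ is continuous and diverges as $\mathrm{vol}\,W\to0$.

### 3.1 Outputs close to a source

The following expansion is classical under various regularity conditions [12, 13]. We need it uniformly in the perturbation, so we give a proof.

**Lemma 1.** *There is a nondecreasing function $\gamma$, with $\gamma(\theta)\to0$ as $\theta\to0$, such that*
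$$\big|H(s_\alpha+u\cdot s)-H_\alpha-\tfrac12J_\alpha|u|^2\big|\le\tfrac12\gamma(\theta)|u|^2$$
*whenever $u\perp e_\alpha$ and $|u|^2\le2\theta$.*

*Proof.* Fix the density $\rho$ of $s_\alpha$ and put $q=\sqrt\rho$. It suffices to show that $t^{-2}[H(s_\alpha+tZ)-H_\alpha]\to J_\alpha/2$ along any sequence of pairs $(t,Z)$ with $t\downarrow0$, where $Z$ is independent of $s_\alpha$ and has its law in $\mathcal C$. Let $G=q(y-tZ)$ and $\mathrm{Ent}(U)=\mathbb E[U\ln U]-\mathbb EU\ln\mathbb EU$. Then
$$H(s_\alpha+tZ)-H_\alpha=\int\mathrm{Ent}(G^2)\,dy .$$
The nonnegative function $\chi(x)=x^2\ln x^2-x^2+1$ equals $2(x-1)^2+O(|x-1|^3)$ on all of $[0,\infty)$. For every $a>0$,
$$\mathrm{Ent}(G^2)=a^2\,\mathbb E\chi(G/a)-a^2\chi\big(\sqrt{\mathbb EG^2}/a\big). \tag{6}$$

Let $q^*(y)=\sup_{z\ne0}|q(y+z)-q(y)|/|z|$. Since $q'\in L^2$, the Hardy–Littlewood maximal theorem gives $q^*\in L^2$. Take $a=q(y)+tq^*(y)$. Then $|G-a|\le tq^*(y)(1+|Z|)$ and $tq^*(y)\le a$, so (6) gives $\mathrm{Ent}(G^2)\le Ct^2q^*(y)^2$.

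Now let $q$ be differentiable at $y$. Then $G=q(y)-tq'(y)Z+t\omega$, where $\mathbb E|\omega|^3\to0$ because $\mathbb EZ^4\le C$.

If $q(y)>0$, take $a=q(y)$ in (6). The first term is $2t^2q'(y)^2+o(t^2)$. The second is $o(t^2)$, since $\sqrt{\mathbb EG^2}=a+o(t)$.

If $q(y)=0$, then $q'(y)=0$. Taking $a=\eta t$ gives $\limsup t^{-2}\mathrm{Ent}(G^2)\le\eta^2$ for every $\eta>0$.

In both cases $t^{-2}\mathrm{Ent}(G^2)\to2q'(y)^2$. Dominated convergence gives the limit $2\int q'^2=J_\alpha/2$. ∎

### 3.2 Arbitrary outputs

Let $\Lambda=\mathrm{diag}(e^{H_\alpha})$, and measure the impurity of an output by $\tau(w)=1-\max_\alpha w_\alpha^2/|w|^2$. The entropy power inequality says that $H(w\cdot s)\ge\ln|\Lambda w|$. A compactness argument, in the spirit of [5], gives a remainder that is independent of $N$.

**Lemma 2.** *For every $w\ne0$, one has $H(w\cdot s)\ge\ln|\Lambda w|+c\,\tau(w)$.*

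*Proof.* Otherwise there is a sequence of unit vectors, with $N$ and the assignment of laws varying, along which $\tau=\tau(w)>0$ and $[H(w\cdot s)-\ln|\Lambda w|]/\tau\to0$. Let $\alpha$ be a coordinate of largest modulus. We may assume that $w_\alpha>0$, that the law of $s_\alpha$ is fixed, and that $\tau\to\tau_\infty$. Let $H_{\max}<H_0$ be the largest entropy in $\mathcal F$.

If $\tau_\infty=0$, rescale $w$ to $e_\alpha+u$ with $u\perp e_\alpha$, so that $|u|^2\sim\tau$. Then $\ln|\Lambda w|\le H_\alpha+\frac12e^{2(H_{\max}-H_\alpha)}|u|^2$. By (5), $J_\alpha\ge e^{2(H_0-H_\alpha)}>e^{2(H_{\max}-H_\alpha)}$. Lemma 1 then shows that the ratio stays away from $0$.

If $\tau_\infty=1$, Lyapunov's central limit theorem and continuity on $\mathcal C$ give $H(w\cdot s)\to H_0$, whereas $\ln|\Lambda w|\le H_{\max}$.

If $0<\tau_\infty<1$, write $w\cdot s=\sqrt{1-\tau}\,s_\alpha+\sqrt\tau Z$. Along a subsequence, $Z$ converges in law to some $Z_\infty$ in $\mathcal C$. Since $s_\alpha$ is not Gaussian,
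$$\lim e^{2H(w\cdot s)}>(1-\tau_\infty)e^{2H_\alpha}+\tau_\infty e^{2H(Z_\infty)}\ge\limsup|\Lambda w|^2 .$$
Each case gives a contradiction. ∎

Let $L$ be a subspace of dimension $r$, with orthonormal basis matrix $U$. For a positive diagonal matrix $\Theta$, the Cauchy–Binet formula gives
$$\det{}_L\Theta:=\det(U^T\Theta U)=\sum_{|K|=r}\pi_K\prod_{\alpha\in K}\Theta_\alpha . \tag{7}$$
The weights $\pi_K$ are the squared $r\times r$ minors of $U$. They add up to $1$ and do not depend on $\Theta$.

Suppose the rows of $W$ form a basis of $L$, and define $F(W)$ as in (2). Since $\mathrm{vol}(W\Lambda)^2=(\mathrm{vol}\,W)^2\det_L\Lambda^2$, Lemma 2 yields
$$F(W)\ge\tfrac12\ln\det{}_L\Lambda^2+\Delta+c\sum_i\tau_i . \tag{8}$$
Here $\tau_i=\tau(w_i)$, and $\Delta=\sum_i\ln|\Lambda w_i|-\ln\mathrm{vol}(W\Lambda)$ is nonnegative by Hadamard's inequality.

For a network $W$, let $A_\theta$ be the set of $\theta$-recovered sources, and let $r_\theta=n-|A_\theta|$. There is $\theta_0\in(0,\frac12)$, depending only on $\mathcal F$, such that for $\theta\le\theta_0$
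$$r_\theta\le\frac1\theta\sum_{i:\,\tau_i>\theta}\tau_i+\frac{4\Delta}{\ln(1/\theta)} . \tag{9}$$
Indeed, $r_\theta$ counts the rows with $\tau_i>\theta$, together with the rows that $\theta$-recover the same source as an earlier row. The first term bounds the number of the former. For the latter, write $\Delta=-\sum_i\ln\sin\vartheta_i$, where $\vartheta_i$ is the angle between $\Lambda w_i$ and the span of its predecessors. Each repeated row has $\sin\vartheta_i\le C\sqrt\theta\le\theta^{1/4}$.

### 3.3 Information content of the projected data

Write $Q=OO^T$, where $O$ has $k$ orthonormal columns. Put $\Gamma=O^TJO$, so that $\Gamma\ge1$ and $\det\Gamma=\det(P+QJQ)$.

**Lemma 3.** $H_V=\sum_\alpha H_\alpha-kH_0+\frac12\ln\det\Gamma+o(k)$.

*Proof.* Let $\xi=O^Ts$. By the chain rule, the claim is that
$$H(\xi\mid Ps)=kH_0-\tfrac12\ln\det\Gamma+o(k).$$
Let $\varphi_\alpha=-\rho_\alpha'/\rho_\alpha$ be the score of $s_\alpha$. The score of $\xi$ given $Ps$ is $O^T\varphi(s)$, with $\varphi$ applied coordinatewise. The conditional Fisher matrix therefore has mean $\Gamma$. Inequality (5) and the concavity of $\ln\det$ give the lower bound.

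For the upper bound we estimate $\xi$ from $Ps$ by one scoring step. Fix $\eta>0$. Approximate $\varphi_\alpha$ in $L^2(\rho_\alpha)$ by a smooth compactly supported function, then center and rescale it. This gives functions $\psi_\alpha$, one for each law, bounded together with two derivatives, such that
$$\mathbb E\psi_\alpha=0,\qquad \mathbb E\psi_\alpha'=\mathbb E\psi_\alpha\varphi_\alpha=J_\alpha,\qquad \mathbb E\psi_\alpha^2\le(1+\eta)J_\alpha .$$
Put $z=Qs=O\xi$ and $d_\alpha=\psi_\alpha'(s_\alpha)-J_\alpha$. Taylor's formula for $\psi_\alpha(s_\alpha-z_\alpha)$ gives
$$\Gamma\xi+O^T\psi(Ps)=O^T\psi(s)-O^T(d_\alpha z_\alpha)_\alpha+O^Tg,\qquad |g_\alpha|\le C_\eta z_\alpha^2 . \tag{10}$$
Since $z_\alpha$ has variance $Q_{\alpha\alpha}$, we have $\mathbb E|g|^2\le C_\eta\sum Q_{\alpha\alpha}^2\le C_\eta\mu k$.

The mean square of the middle term is $\sum_{\alpha,\nu}Q_{\alpha\nu}\mathbb E[d_\alpha d_\nu z_\alpha z_\nu]$. Its diagonal part is at most $C_\eta\sum Q_{\alpha\alpha}^2$. For $\alpha\ne\nu$, independence gives
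$$\mathbb E[d_\alpha d_\nu z_\alpha z_\nu]=\ell_\alpha\ell_\nu(Q_{\alpha\alpha}Q_{\nu\nu}+Q_{\alpha\nu}^2),\qquad \ell_\alpha=\mathbb E[d_\alpha s_\alpha].$$
As $0\le Q\le1$, the first product contributes at most $\sum\ell_\alpha^2Q_{\alpha\alpha}^2$. The second contributes at most $C_\eta\sum|Q_{\alpha\nu}|^3$. Both are at most $C_\eta\mu k$, because $|Q_{\alpha\nu}|\le\mu$ and $\sum Q_{\alpha\nu}^2=k$.

Multiply (10) by $\Gamma^{-1/2}$. The resulting vector has mean square at most $k(\sqrt{1+\eta}+C_\eta\sqrt\mu)^2$, and it differs from $\Gamma^{1/2}\xi$ by a function of $Ps$. Conditioning reduces entropy, and the Gaussian maximizes entropy at a given mean square. Hence
$$H(\xi\mid Ps)+\tfrac12\ln\det\Gamma\le kH_0+k\ln(\sqrt{1+\eta}+C_\eta\sqrt\mu).$$
Let $\mu\to0$, and then $\eta\to0$. ∎

## 4 Maximization in the small $\mu$ limit

### 4.1 A quadratic problem

We write $\|\cdot\|_2$ for the Frobenius norm and $\|\cdot\|_1$ for the sum of the singular values. Mirsky's inequality [3] states that, for $j=1,2$, the $\ell^j$ distance between the ordered singular values of $B$ and $B'$ is at most $\|B-B'\|_j$.

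**Lemma 4.**

*(a) For a square matrix $B$, the minimum over $X$ of $\frac12\|X-B\|_2^2-\ln|\det X|$ is $\mathrm{tr}f(BB^T)$. It is reached at an $X$ with $XX^T=p(BB^T)^2$ and $XB^T=XX^T-1$.*

*(b) For matrices of the same shape, $|\mathrm{tr}f(BB^T)-\mathrm{tr}f(B'B'^T)|\le\|B-B'\|_1$.*

*(c) Restrict $\beta$ and $J$ to any set of sources. If $ZZ^T\le Y\le\beta^2$, then*
$$\mathrm{tr}f(Y-ZZ^T)-\mathrm{tr}f(Y)\ge-\tfrac12\ln\det\big(1-Z^T(J-1)^{-1}Z\big).$$

*Proof.* (a) The lower bound follows from Mirsky's inequality and (3). Equality holds if $X$ is obtained from a singular value decomposition of $B$ by replacing each singular value $\sigma$ with $p(\sigma^2)$. The last identity follows from $\sigma p=p^2-1$.

(b) The derivative of $\sigma\mapsto f(\sigma^2)$ is $-1/p(\sigma^2)\in[-1,0)$. Apply Mirsky's inequality.

(c) We may assume that $Y-ZZ^T>0$. Otherwise replace $(Y,Z)$ by $((1-\eta)Y+\eta\beta^2,\sqrt{1-\eta}\,Z)$ and let $\eta\to0$. A direct computation gives
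$$-f'(y)=\frac1{2(p^2-1)}=\frac1{2(y+\zeta(y))},\qquad \zeta(y)=1-p^{-2}=\frac2{1+\sqrt{1+4/y}} .$$
Inversion reverses the order of positive definite matrices, and the square root preserves it. Hence $\zeta$ preserves it. For $Y_t=Y-tZZ^T$ with $0\le t\le1$, we obtain
$$Y_t+\zeta(Y_t)\le\beta^2-tZZ^T+\zeta(\beta^2)=J-1-tZZ^T .$$
Therefore
$$\frac d{dt}\mathrm{tr}f(Y_t)=\tfrac12\mathrm{tr}\big[(Y_t+\zeta(Y_t))^{-1}ZZ^T\big]\ge-\tfrac12\frac d{dt}\ln\det(J-1-tZZ^T).$$
Integrating from $0$ to $1$ proves the claim. ∎

Part (b) implies
$$|\Phi|\le Ck,\qquad|\Phi-\Phi_A|\le C(N-|A|)\sqrt\mu . \tag{11}$$
For the first bound, compare $B=\beta P$ with $\beta$. For the second, let $Q'$ be $Q$ with the rows and columns outside $A$ set to zero, and let $B'=\beta(1-Q')$. Each row or column of $Q$ has norm at most $\sqrt\mu$, so $\|B-B'\|_1\le C(N-|A|)\sqrt\mu$. Apply (b) to $B,B'$, and again to their submatrices $B_A,B'_A$ of rows in $A$. Since $B'$ is block diagonal,
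$$\mathrm{tr}f(B'B'^T)=\mathrm{tr}f(B_A'B_A'^T)+\sum_{\alpha\notin A}f(\beta_\alpha^2),$$
and the bound follows.

### 4.2 Any $n$ sources can be extracted

**Proposition 1.** *For every set $T$ of $n$ sources there is a network $X$ with*
$$F(X)\le\sum_{\alpha\in T}H_\alpha+\Phi+o(k).$$

*Proof.* Let $B$ have rows $\beta_\alpha Pe_\alpha$, $\alpha\in T$. In orthonormal coordinates of $V$ it is a square matrix, and $Y=BB^T=(\beta P\beta)_{TT}$. Take $X$ from Lemma 4(a), with rows $x_\alpha\in V$.

We first show that $x_\alpha$ is close to $\sqrt{J_\alpha}e_\alpha$. Let $a_\alpha=|x_\alpha|^2=(p(Y)^2)_{\alpha\alpha}$. The identity $XB^T=XX^T-1$ gives $\beta_\alpha\,x_\alpha\cdot e_\alpha=a_\alpha-1$, and hence
$$|x_\alpha-\sqrt{J_\alpha}e_\alpha|^2=\frac{J_\alpha+1}{J_\alpha-1}(J_\alpha-a_\alpha).$$
The function $p^2$ is continuous, and it is smooth near $\beta_\alpha^2>0$. On the interval $[0,\max_\nu\beta_\nu^2]$, which contains the spectrum of $Y$, it therefore satisfies
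$$p(y)^2\ge J_\alpha+(p^2)'(\beta_\alpha^2)\,(y-\beta_\alpha^2)-C(y-\beta_\alpha^2)^2 .$$
Also $(Y-\beta_\alpha^2)_{\alpha\alpha}=-\beta_\alpha^2Q_{\alpha\alpha}$ and $|(Y-\beta_\alpha^2)e_\alpha|^2\le CQ_{\alpha\alpha}$. Thus $J_\alpha-a_\alpha\le CQ_{\alpha\alpha}$.

For small $\mu$ we can now write $x_\alpha=\lambda(e_\alpha+u)$, with $u\perp e_\alpha$, $|u|^2\le CQ_{\alpha\alpha}$ and $|\lambda-\sqrt{J_\alpha}|\le C\sqrt\mu$. By (3), $\ln\lambda\le\frac12(\lambda-\beta_\alpha)^2-f(\beta_\alpha^2)$. Lemma 1 then gives
$$H(x_\alpha\cdot s)\le H_\alpha-f(\beta_\alpha^2)+\tfrac12|x_\alpha-\beta_\alpha e_\alpha|^2+C\big(\gamma(C\mu)+\sqrt\mu\big)Q_{\alpha\alpha}.$$
Moreover $|x_\alpha-\beta_\alpha e_\alpha|^2=|x_\alpha-\beta_\alpha Pe_\alpha|^2+\beta_\alpha^2Q_{\alpha\alpha}$. Summing over $T$ and using Lemma 4(a), we get $F(X)\le\sum_TH_\alpha+\Phi_T+o(k)$. Now apply (11). ∎

### 4.3 A lower bound for every network

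**Proposition 2.** *For every network $W$ and every $\theta\le\theta_0$, there is a set $T\supset A_\theta$ of $n$ sources such that*
$$F(W)\ge\sum_{\alpha\in T}H_\alpha+\Phi+c\sum_{i:\,\tau_i>\theta}\tau_i-\gamma(\theta)\sum_i\tau_i-C(k+r_\theta)\sqrt\mu .$$

*Proof.* Write $A=A_\theta$ and $r=r_\theta$. For each $\alpha\in A$, choose one row that $\theta$-recovers it, and rescale that row to $x_\alpha=\sqrt{J_\alpha}(e_\alpha+u)$ with $u\perp e_\alpha$. Then $|u|^2\le2\tau(x_\alpha)\le2\theta$, and Lemma 1 gives
$$H(x_\alpha\cdot s)\ge H_\alpha-f(\beta_\alpha^2)+\tfrac12|x_\alpha-\beta_\alpha e_\alpha|^2-\gamma(\theta)\tau(x_\alpha). \tag{12}$$

Let $X$ be the matrix of these rows, and let $W'$ be that of the $r$ other rows. The latter include all rows with $\tau_i>\theta$. They span a subspace $L\subset V$, with orthonormal basis matrix $U$. The projection $P'=P-UU^T$ has rank $|A|$, and
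$$\mathrm{vol}\,W=\mathrm{vol}\,W'\cdot\mathrm{vol}(XP'),\qquad
|x_\alpha-\beta_\alpha e_\alpha|^2\ge|P'x_\alpha-\beta_\alpha P'e_\alpha|^2+\beta_\alpha^2Q_{\alpha\alpha}.$$

Apply Lemma 4(a) in the range of $P'$. Then apply Lemma 4(c) with $Y=(\beta P\beta)_{AA}$ and with $Z$ formed by the rows of $\beta U$ in $A$. This gives
$$\begin{aligned}\tfrac12\sum_{\alpha\in A}|P'x_\alpha-\beta_\alpha P'e_\alpha|^2-\ln\mathrm{vol}(XP')&\ge\mathrm{tr}f\big((\beta P'\beta)_{AA}\big)\\&\ge\mathrm{tr}f\big((\beta P\beta)_{AA}\big)-\tfrac12\ln\det{}_L\Theta .\end{aligned}$$
Here $\Theta_\alpha=1-\beta_\alpha^2/(J_\alpha-1)=1/J_\alpha$ for $\alpha\in A$, and $\Theta_\alpha=1$ otherwise. Combining this with (12), and with (8) for $W'$, we find
$$F(W)\ge\sum_{\alpha\in A}H_\alpha+\Phi_A+\tfrac12\ln\frac{\det_L\Lambda^2}{\det_L\Theta}+c\sum_{\tau_i>\theta}\tau_i-\gamma(\theta)\sum_i\tau_i .$$

By (7), the ratio of determinants is a weighted average of the products $\prod_{\alpha\in K}\Lambda_\alpha^2/\Theta_\alpha$ over sets $K$ of size $r$. The third term is therefore at least $\min_K\sum_{\alpha\in K}\tilde H_\alpha$, where $\tilde H_\alpha=H_\alpha-\frac12\ln\Theta_\alpha$.

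For $\alpha\in A$, inequality (5) gives $\tilde H_\alpha=H_\alpha+\frac12\ln J_\alpha\ge H_0$. For the $k+r$ sources outside $A$, one has $\tilde H_\alpha=H_\alpha<H_0$. A minimizing set $K$ is thus disjoint from $A$. Take $T=A\cup K$ and apply (11). ∎

### 4.4 Proof of the main results

Let $H_*$ be the sum of the $n$ smallest source entropies. Suppose that $\mu\le\mu_0$ and $R(W)\le R_{\min}+\mu_0k$, with $\mu_0$ small. In this subsection $o(k)$ refers to $\mu_0\to0$. Proposition 1 gives
$$F(W)\le H_*+\Phi+o(k). \tag{13}$$
By (7), $\frac12\ln\det_V\Lambda^2\ge H_*$. So (8), (11) and (13) imply $\Delta+\sum_i\tau_i\le Ck$, and (9) gives $r_\theta\le Ck/\theta$. For each $\theta\le\theta_0$, Proposition 2 now provides a set $T\supset A_\theta$ with
$$\Big(\sum_{\alpha\in T}H_\alpha-H_*\Big)+c\sum_{\tau_i>\theta}\tau_i\le F(W)-H_*-\Phi+Ck\Big(\gamma(\theta)+\frac{\sqrt{\mu_0}}\theta\Big). \tag{14}$$
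Both terms on the left are nonnegative. Taking $\theta=\mu_0^{1/4}$ and using (13), we obtain
$$F(W)=H_*+\Phi+o(k),\qquad\sum_{\tau_i>\mu_0^{1/4}}\tau_i=o(k). \tag{15}$$

*Proof of Theorem 1.* Let $\kappa$ be the least nonzero difference between two entropies in $\mathcal F$, or $1$ if there is none. For fixed $\theta\le\min(\delta,\theta_0)$, equations (9), (14) and (15) give
$$r_\theta\le\frac{Ck}{\ln(1/\theta)}+\frac{o(k)}\theta,\qquad\sum_{\alpha\in T}H_\alpha-H_*\le C\gamma(\theta)k+\frac{o(k)}\theta .$$
Choose $\theta$, and then $\mu_0$, so that these bounds are at most $\delta k/2$ and $\kappa\delta k/2$ respectively.

Exchanging a member of $T$ for a non-member of strictly smaller entropy lowers the sum by at least $\kappa$. At most $\delta k/2$ such exchanges therefore turn $T$ into a set $T_*$ of $n$ sources of smallest entropy. Thus $|A_\theta\cap T_*|\ge n-\delta k$. This proves assertion 1, with $\mathcal G$ the complement of $T_*$.

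To obtain both assertions, apply assertion 1 with $\delta^2$ in place of $\delta$. All outputs but at most $\delta^2k$ then $\delta^2$-recover a source outside $\mathcal G$. These outputs have squared correlation at most $\delta^2$ with every source in $\mathcal G$. Each remaining output has squared correlation above $\delta$ with at most $1/\delta$ sources. Hence at most $\delta k$ sources of $\mathcal G$ fail to be $\delta$-lost. ∎

*Proof of Theorem 2.* Take $W$ optimal and $\mu_0=\mu$. The formula for $R_{\min}$ follows from (2), (15) and Lemma 3.

Let $\Gamma'=O^TJ^{-1}O$. Lemma 4(c), with $Y=\beta^2$ and $Z=\beta O$, gives $\mathrm{tr}f(\beta P\beta)-\mathrm{tr}f(\beta^2)\ge-\frac12\ln\det\Gamma'$. Since $\mathrm{tr}\,\beta^2Q=\mathrm{tr}(\Gamma+\Gamma'-2)$, it follows that
$$\Psi\ge\tfrac12\mathrm{tr}(\Gamma-1-\ln\Gamma)+\tfrac12\mathrm{tr}(\Gamma'-1-\ln\Gamma')\ge0 .$$

Finally, suppose that $J_\alpha=J_0$ whenever $Q_{\alpha\alpha}\neq0$, and let $\beta_0^2=J_0-2+1/J_0$. The spectrum of $\beta P\beta$ is then that of $\beta^2$, with $k$ copies of $\beta_0^2$ replaced by $0$. Hence
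$$\Phi=k\big[\tfrac12\beta_0^2+f(0)-f(\beta_0^2)\big]=\tfrac k2(J_0-1+\ln J_0).$$
Since $\det\Gamma=J_0^k$, this gives $\Psi=k(J_0-1)/2$. ∎

### 4.5 Discussion

The projection leaves $N$ slightly perturbed sources in a space of dimension $N-k$. The network must give up $k$ of them. Propositions 1 and 2 show that the geometric cost $\Phi$ is, to leading order, independent of which ones it gives up. The choice is then made by the entropies alone.

The strengths enter only through $Q$. They determine whether $\mu$ is small, but once it is, they give no advantage to any source at leading order.

## 5 Strong and weak sources

### 5.1 Random mixtures

We now take the model of [10] with a random mixture matrix,
$$M=\overline M\,\mathrm{diag}(1,\dots,1,\epsilon,\dots,\epsilon).$$
The first $m$ sources are strong. The matrix $\overline M$ has independent centered Gaussian entries of variance $1/N$, so its columns have norm close to $1$. The strong sources share one admissible law, of negentropy $D_{\rm s}$. The weak ones share another, of negentropy $D_{\rm w}$ and Fisher information $J_{\rm w}$.

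**Theorem 3.** *Assume $D_{\rm s}<D_{\rm w}$, and let $\delta\in(0,\frac12)$. There is $c_0>0$, depending only on $\delta$ and the two laws, with the following property. If $0<\epsilon\le c_0$ and $1\le m\le k\le c_0N$, then with probability tending to $1$ as $N\to\infty$, every infomax solution behaves as follows.*

*(a) With $m$ components kept, all but at most $\delta m$ of the strong sources are $\delta$-recovered.*

*(b) With $N$ components kept, all sources are recovered exactly.*

*(c) With $N-k$ components kept, all but at most $\delta k$ of the strong sources are $\delta$-lost, and*
$$\Big|R_{\min}-mD_{\rm s}-(k-m)D_{\rm w}-\tfrac k2(J_{\rm w}-1)\Big|\le\delta k .$$

*Proof.* Take $c_0\le\frac14$. Write $\|\cdot\|$ for the operator norm and $\Pi$ for the projection on the strong coordinates. The singular values of an $N\times j$ block of $\overline M$ lie within $\sqrt{j/N}+t$ of $1$, except with probability at most $2e^{-Nt^2/2}$ [8]. So, with probability tending to $1$, we have $\|\overline M\|\le3$ and $|\overline M\Pi v|\ge|\Pi v|/3$ for all $v$.

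The $(m+1)$-th singular value of $M$ is then at most $3\epsilon$. If at least $m$ components are kept, a unit vector $v$ in the range of $Q$ therefore satisfies $|\overline M\Pi v|\le|Mv|+3\epsilon\le6\epsilon$. Thus
$$\|\Pi Q\|\le18\epsilon. \tag{16}$$

(a) Let $K=\{1,\dots,m\}$. By (16), $P_{KK}\ge1-C\epsilon^2$. By Lemma 1, the network with rows $Pe_\alpha$, $\alpha\in K$, has $F\le\sum_KH_\alpha+C\epsilon^2m$. Keeping in (7) only the term with weight $\pi_K=\det P_{KK}$ gives $\frac12\ln\det_V\Lambda^2\ge\sum_KH_\alpha-C\epsilon^2m$.

Inequalities (8) and (9) do not require $\mu$ to be small. They show that an infomax solution has $r_\theta\le C\epsilon^2m/\theta$. Since $\dim V=m$, the bound on $P_{KK}$ also gives $|\Pi w|^2\ge1-C\epsilon^2$ for every unit $w\in V$. Hence $A_\theta$ contains only strong sources. Take $\theta=\min(\delta,\theta_0)$ and $c_0$ small.

(b) This is classical [6]. It also follows from (8), since the identity matrix has $F=\ln\det\Lambda$.

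(c) For strong $\alpha$, (16) gives $Q_{\alpha\alpha}\le(18\epsilon)^2$. The law of $Q$ is invariant under orthogonal transformations of the weak coordinates. Its weak block has rank at most $k$ and norm at most $1$. For weak $\alpha$, the entry $Q_{\alpha\alpha}$ is therefore stochastically dominated by $z_1^2+\dots+z_k^2$, with $z$ uniform on the unit sphere of $\mathbb R^{N-m}$. Concentration on the sphere gives
$$\Pr\Big(\sqrt{Q_{\alpha\alpha}}>\sqrt{k/(N-m)}+N^{-1/4}\Big)\le2e^{-c\sqrt N}.$$
By a union bound, $\mu\le Cc_0$ with probability tending to $1$. Theorems 1 and 2 then apply for small $c_0$, and $\mathcal G$ contains all the strong sources.

It remains to evaluate $\Psi$. Let $Q_{\rm w}$ be the projection on the range of $(1-\Pi)Q$. By (16), it has rank $k$ and $\|Q-Q_{\rm w}\|\le18\epsilon$, so $\|Q-Q_{\rm w}\|_1\le36\epsilon k$. The function $\Psi$ is $C$-Lipschitz for $\|\cdot\|_1$, by Lemma 4(b) and because $P+QJQ\ge1$. Finally, $\Psi(Q_{\rm w})=k(J_{\rm w}-1)/2$ by Theorem 2. ∎

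### 5.2 An explicit example

Let $s_1$ be logistic, and let $s_2,\dots,s_N$ be Laplace, with arithmetic mean $\bar s$. Then $D_{\rm s}\approx0.014$, $D_{\rm w}\approx0.072$ and $J_{\rm w}=2$. For any $\epsilon\in(0,1)$, consider
$$S_1=s_1,\qquad S_\alpha=\epsilon\,(s_\alpha-\tfrac12\bar s)\quad(\alpha\ge2).$$
The strong source has a sensor to itself and is exactly the first principal component. The last principal component is a multiple of $\bar s$, of variance $\epsilon^2/4$. Removing it gives $k=1$ and $\mu=1/(N-1)$.

By Theorem 1, as $N\to\infty$ the largest squared correlation of $s_1$ with an infomax output tends to $0$, while every weak source is recovered with vanishing error. By Theorem 2,
$$R_{\min}\to D_{\rm s}+\tfrac12\approx0.514,$$
whatever the value of $\epsilon$.

The construction of Proposition 1 shows how the strong source is used. Its outputs are, up to scale,
$$s_\alpha-\bar s+\frac{s_1}{\sqrt{2(N-1)}}\qquad(\alpha\ge2).$$
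The variables $s_\alpha-\bar s$ are linearly dependent. A small amount of $s_1$ in each of them removes this dependence, as in Naimark's completion of a tight frame to a basis. The strong source takes the place of the discarded component.

### 5.3 A remedy

This mechanism suggests giving the network something else to sacrifice.

**Corollary.** *Fix an admissible law of smaller negentropy than every law in $\mathcal F$. Append to the $N-k$ retained components $k$ artificial channels with this law, independent of each other and of the data. For every $\delta\in(0,\frac12)$ there is $\mu_0>0$, depending only on $\delta$ and the laws, such that if $\mu\le\mu_0$, every infomax solution on these $N$ channels $\delta$-recovers all but at most $\delta k$ of the $N$ original sources.*

*Proof.* Apply Theorem 1 to the $N+k$ sources, with $Q$ padded by zeros. The set $\mathcal G$ consists of the artificial ones. ∎

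Nadal, Korutcheva and Aires suggest, in a different setting, searching for more independent components than the number of principal components kept [10]. The corollary gives a regime in which such a search provably succeeds.

## 6 Concluding remarks

We have determined the infomax optimum after the removal of delocalized principal components, for sources drawn from a finite set of admissible laws. The result limits how far the analysis of [10] can be extended. Cutting the spectrum at the gap recovers the strong sources, but a later cut can lose them, however large the gap is. For the late cuts of Theorem 3(c), no bound on the redundancy can tend to zero with $\epsilon$, and Theorem 2 gives the exact leading term.

Our statements concern global and nearly global optima of the exact criterion. An algorithm that stops at a local optimum, or that uses a fixed nonlinearity, is not covered. The threshold $\mu_0$ is not explicit. When $k$ is much larger than $m$, the $\delta k$ exceptions allowed by Theorem 1 may include the strong sources. We do not know whether such exceptions really occur, nor what the selection rule becomes when $\mu$ is not small.
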